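\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathcal M}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\widetilde}

\title{Learning-Curve Rigidity in Analytic Landscapes and Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask what one scalar learning curve determines when the learning problem itself is unknown.
Let a gradient trajectory of an arbitrary real analytic loss on $\R^p$ converge to a nondegenerate minimum.
Among all analytic losses on $\R^p$, its curve determines the whole landscape and the trajectory, up to a rigid motion, if and only if the trajectory satisfies no analytic equation near its limit.
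This condition is generic, and it is the same condition under which a record of all $p$ weights would identify the landscape.
The key fact is that a loss-preserving analytic conjugacy of gradient flows at such a minimum is an isometry.
We then treat gradient descent on tanh networks of any depth and width, with any sample size and step size, and without assuming convergence.
Let $r$ count the unknowns in the training set and initial weights, modulo symmetry.
Almost surely, the first $r+4$ loss values determine every training input up to one orthogonal map, every label up to one sign and shift, and the trained predictor on the affine hull of the inputs.
No weight, gradient or prediction is observed.
The first $r-1$ values determine no nonconstant analytic function of the training set, so the count is sharp up to an additive constant.
The proof uses the Ax--Schanuel theorem to show that a passive loss log fixes the response to every intervention on the hidden units.
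All results concern exact observations.
\end{abstract}

\section{Introduction}
The loss curve is the most widely shared record of a training run.
It is often published when the weights and data are withheld, since one number per step appears to be only a summary.
For least squares with a model linear in its parameters, this impression is correct: the curve records the kernel eigenvalues and the energy of the initial residual in each eigenspace.

\citet{yang2026} showed that a nonlinear learner can leave more in its curve.
For a quadratic network with Gaussian inputs and rationally independent teacher eigenvalues, the exact curve identifies the initial predictor and, under an excitation condition, the teacher.
That proof expands a closed-form Riccati solution and requires the input law to be known.
It leaves ordinary deep networks open.

Our question is how much of a learning problem the curve determines when there is no closed form and the problem is not known in advance.
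Generically, in the two settings below, it determines the problem up to symmetry.

We prove three connected statements.
First, near a nondegenerate minimum, an analytic change of variables that preserves both the loss and its Euclidean gradient flow is a rigid motion (Theorem~\ref{thm:flat}).
No arithmetic condition on the Hessian is needed.
Second, one curve identifies an arbitrary analytic landscape exactly when the full trajectory does (Theorem~\ref{thm:landscape}).
This holds generically, and in the nonresonant case we describe all curves that occur (Corollaries~\ref{cor:generic} and~\ref{cor:range}).
Third, finitely many losses of gradient descent identify the training set of a deep tanh network (Theorem~\ref{thm:network}).
The network may be overparameterized and its initialization is unknown.
The number of observations exceeds the dimension count by four.

\paragraph{Relation to existing theory.}
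The closest work is \citet{yang2026}.
We take from it the observation problem and the idea of reading an unknown spectrum from the rates of a late-time expansion.
Its global finite-observation bounds for arbitrary sampling times are exponential in the dimension.
Its dimension-minimal counts are local.
Recovering Taylor coefficients from a normal form is a familiar strategy in inverse spectral theory \citep{zelditch2000,guillemin2007}.
Those results assume reflection symmetries, which the gradient structure makes unnecessary here.

Observability and embedding theorems recover a state in a known system, or a system up to a nonlinear change of coordinates \citep{hermann1977,takens1981}.
\citet{sontag2002} shows that $2r+1$ generic experiments distinguish whatever all experiments distinguish in an analytic $r$-parameter family.
These results do not say which landscapes or datasets are equivalent.
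For gradient control systems, Varaiya conjectured that a state-space equivalence must be an isometry.
Basto Gon\c{c}alves gave a counterexample, and \citet{cortes2005} discuss this history and prove uniqueness under further hypotheses.
Our systems have flat metrics and no control inputs.
\citet{brooks2022} characterize when a vector field is the gradient of a given function for some metric.
Theorem~\ref{thm:flat} shows that, locally at an analytic nondegenerate minimum, exactly one such analytic metric is flat.

Training data have been reconstructed from trained weights \citep{haim2022,tansley2026} and from a full gradient \citep{wang2023}.
\citet{sannai2018} recovers the inputs of a ReLU network up to scale when the loss can be evaluated at every weight vector.
\citet{aggarwal2021} recover labels from the losses of chosen predictions.
In each case the observer knows or chooses the model being evaluated.
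In Theorem~\ref{thm:network} the observer does neither.
A tanh network is identifiable from its input--output map \citep{fefferman1994,vlacic2021} and from finitely many values at known inputs \citep{grohs2026}.
We borrow the comparison of complex poles from that literature.
Our transcendence tool is due to \citet{ax1971}; for its use in constructing derivations, see \citet{kirby2010}.
Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.36\textwidth}p{0.35\textwidth}}
\toprule
Question & Earlier result & Result of this paper\\
\midrule
Metric of a gradient flow & Some compatible metric exists \citep{brooks2022}. & A unique compatible flat metric exists near an analytic nondegenerate minimum.\\
Content of one curve & Teacher and initial state of a Gaussian quadratic network \citep{yang2026}. & An arbitrary analytic landscape, under a necessary and sufficient condition.\\
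Training data from losses & The loss is evaluated at known weights or predictions \citep{sannai2018,aggarwal2021}. & One passive log with unknown weights suffices, at a length sharp up to four steps.\\
\bottomrule
\end{tabular}
\caption{The observation problems and their closest precedents.}
\label{tab:comparison}
\end{table}

\paragraph{Scope.}
These are uniqueness theorems for exact real observations.
We give no noise bound and no efficient algorithm.
The landscape theorem needs a nondegenerate limit, and it compares runs of no larger dimension.
The network theorem assumes full-batch descent on the squared loss, with known architecture, sample size and step size.
The quadratic model of \citet{yang2026} has degenerate minima in weight space, so its inverse theorem is not a special case of ours.

\section{Two training models and their observations}
\label{sec:model}

\paragraph{Analytic landscapes.}
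A \emph{run} in dimension $p$ is a pair $(L,\theta)$.
Here $L$ is real analytic on an open subset of $\R^p$, and $\theta(t)$ solves $\dot\theta=-\nabla L(\theta)$ for large $t$ and converges to a point $\theta_*$ of that subset.
Its curve is $\ell(t)=L(\theta(t))$, and
\begin{equation}
 \dot\ell=-|\dot\theta|^2.
 \label{eq:speed}
\end{equation}
The run is \emph{regular} if $H=\nabla^2L(\theta_*)\succ0$.
It is \emph{exploring} if no nonzero analytic germ at $\theta_*$ vanishes at $\theta(t)$ for all large $t$.
Two runs are \emph{congruent} if a rigid motion $\mathcal R$, possibly reversing orientation, satisfies $\wt L\circ\mathcal R=L$ near $\theta_*$ and $\wt\theta(t)=\mathcal R\theta(t)$ for large $t$.
Congruent runs have the same curve at late times.

\paragraph{Deep networks.}
Fix an input dimension $d\ge1$, hidden widths $m_1,\ldots,m_J\ge1$ with $J\ge1$, and one output unit.
With $\theta=(W^l,b^l)_{l=1}^{J+1}$, the network and its loss on $n\ge1$ examples are
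\[
 f_\theta(x)=W^{J+1}\tanh\bigl(\cdots\tanh(W^1x+b^1)\cdots\bigr)+b^{J+1},
 \qquad
 L=\frac12\sum_{i=1}^n(f_\theta(x_i)-y_i)^2.
\]
All parameters follow $\theta(k+1)=\theta(k)-h\nabla L(\theta(k))$ for a fixed $h>0$.
The unknown is
\[
 u=(x_1,y_1,\ldots,x_n,y_n,\theta(0))\in\R^N,
\]
and the observations are the analytic functions $\ell_k(u)=L(\theta(k))$.

It is convenient to absorb the data into offsets.
Put $W=(W^2,\ldots,W^{J+1})$ and
\[
 c_i^1=W^1x_i+b^1,\qquad c_i^l=b^l\quad(2\le l\le J),\qquad c_i^{J+1}=b^{J+1}-y_i.
\]
We call any pair $(W,c)$ of this shape, with arbitrary offsets, a \emph{snapshot}.
Its forward pass is
\[
 z_i^1=c_i^1,\qquad a_i^l=\tanh z_i^l,\qquad z_i^{l+1}=W^{l+1}a_i^l+c_i^{l+1}\quad(1\le l\le J).
\]
Its residuals are $R_i=z_i^{J+1}$, and its loss is $E(W,c)=\frac12\sum_iR_i^2$.
The backpropagated signals are
\begin{equation}
 \delta_i^{J+1}=R_i=W^{J+1}a_i^J+c_i^{J+1},\qquad
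 \delta_{ij}^l=\bigl(1-(a_{ij}^l)^2\bigr)\sum_{j'}W^{l+1}_{j'j}\delta_{ij'}^{l+1}.
 \label{eq:backprop}
\end{equation}
Let $G_{ii'}=1+x_i\cdot x_{i'}$.
Set $G^1=G$, and $G^l_{ii'}=1$ for $l\ge2$.
Gradient descent becomes
\begin{equation}
\begin{aligned}
 W^l(k+1)&=W^l(k)-h\sum_i\delta_i^l(k)\,a_i^{l-1}(k)^\top &&(l\ge2),\\
 c_i^l(k+1)&=c_i^l(k)-h\sum_{i'}G^l_{ii'}\delta_{i'}^l(k) &&(l\ge1).
\end{aligned}
\label{eq:update}
\end{equation}
Thus the log depends on $u$ only through $(G,W(0),c(0))$.
Let $r$ be the generic rank of the map $u\mapsto(G,W(0),c(0))$.
Always $r<N$, because a common shift of the labels and output bias is invisible.
If $n>d$, a generic $G$ determines the inputs up to $O(d)$, and $c^1$ then determines $(W^1,b^1)$.
Hence
\begin{equation}
 r=N-\binom d2-1\qquad(n>d).
 \label{eq:rank}
\end{equation}

A \emph{hidden node} is a triple $\alpha=(l,i,j)$ with $l\le J$, naming a layer, a sample and a unit.
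There are $S=n\sum_lm_l$ hidden nodes.
The words preactivation and activation refer to $z_\alpha$ and $a_\alpha$ at these nodes.
In Sections~\ref{sec:rigidity} and~\ref{sec:landscape}, which do not involve networks, $z$ denotes local coordinates instead.

\section{Loss-preserving conjugacies are isometries}
\label{sec:rigidity}

For a vector or matrix of power series, let $\|\cdot\|$ be the sum of the absolute values of all coefficients of all entries.
This norm is submultiplicative.

\begin{lemma}[Invertibility for every positive Hessian]
\label{lem:operator}
Let $H=\diag(\lambda_1,\ldots,\lambda_p)\succ0$ and
\[
 \mathcal Av=(Dv+Dv^\top)Hz.
\]
On formal vector fields $v=O(|z|^2)$, the operator $\mathcal A$ preserves degree and is bijective.
Moreover $\|Dv\|\le C\|\mathcal Av\|$, with $C$ depending only on $H$.
\end{lemma}
\begin{proof}
For $\nu\in\mathbb N^p$ with $|\nu|\ge3$, put $I=\{i:\nu_i>0\}$ and $\sigma=\nu\cdot\lambda$.
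Consider the fields with $v_i=b_iz^{\nu-e_i}$ for $i\in I$ and $v_i=0$ otherwise.
Every $v=O(|z|^2)$ is uniquely a sum of such blocks.
The identity
\[
 (Dv^\top Hz)_i=\frac{\partial}{\partial z_i}\sum_j\lambda_jz_jv_j-\lambda_iv_i
\]
shows that $\mathcal A$ preserves each block and sends $b$ to
\begin{equation}
 f_i=(\sigma-2\lambda_i)b_i+\nu_i\beta,\qquad \beta=\sum_{j\in I}\lambda_jb_j.
 \label{eq:block}
\end{equation}
Since $|\nu|\ge3$, at most one $i\in I$ has $2\lambda_i\ge\sigma$, and that index has $\nu_i=1$.

Suppose $f=0$.
If $\beta=0$, all but at most one $b_i$ vanish, and $\beta=0$ removes the last.
If $\beta\ne0$, no $\sigma-2\lambda_i$ with $i\in I$ is zero, and substitution gives $\mu_\nu=0$, where
\[
 \mu_\nu=1+\sum_{i\in I}\frac{\nu_i\lambda_i}{\sigma-2\lambda_i}.
\]
We show that this is impossible.
If every denominator is positive, then $\mu_\nu>1$.
Otherwise let $i$ be the exceptional index and put $\omega=\sigma-\lambda_i<\lambda_i$.
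The number $\omega$ is a sum of at least two eigenvalues.
Thus every other $j\in I$ has $\lambda_j<\omega$, and so $\sigma-2\lambda_j>\lambda_i-\omega>0$.
Consequently
\[
 \mu_\nu<1-\frac{\lambda_i}{\lambda_i-\omega}+\frac{\omega}{\lambda_i-\omega}=0.
\]
Every block is therefore invertible.

For all but finitely many $\nu$, each $\sigma-2\lambda_i$ is at least $\sigma/2$.
Then $\mu_\nu>1$ and $\mu_\nu\beta=\sum_i\lambda_if_i/(\sigma-2\lambda_i)$.
This gives $|\beta|\le C|f|_1/|\nu|$, and \eqref{eq:block} gives $|b|_1\le C|f|_1/|\nu|$.
On the block, $\|Dv\|=(|\nu|-1)|b|_1$.
Enlarge $C$ for the remaining blocks and sum.
\end{proof}

\begin{theorem}[Existence and uniqueness of Euclidean coordinates]
\label{thm:flat}
Let $F$ be an analytic function and $X$ an analytic vector field near $0\in\R^p$.
Suppose that $\nabla F=Hz+O(|z|^2)$ and $X=Hz+O(|z|^2)$ with $H\succ0$.
There is a unique analytic germ $\Psi(z)=z+O(|z|^2)$ with
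\begin{equation}
 D\Psi^\top D\Psi\,X=\nabla F.
 \label{eq:flat}
\end{equation}
It carries $X$ to the Euclidean gradient of $F\circ\Psi^{-1}$.

In particular, let $\Phi$ be an analytic diffeomorphism near a nondegenerate minimum of an analytic function $L$.
If $\wt L\circ\Phi=L$ and $D\Phi\,\nabla L=(\nabla\wt L)\circ\Phi$, then $\Phi$ agrees with a rigid motion near that minimum.
\end{theorem}
\begin{proof}
Diagonalize $H$ orthogonally, and write $X=Hz+Y$, $\nabla F=Hz+Z$ and $\Psi=z+v$.
Equation~\eqref{eq:flat} reads
\[
 v=\mathcal A^{-1}\bigl[Z-Y-(Dv+Dv^\top)Y-Dv^\top Dv\,(Hz+Y)\bigr].
\]
The part of degree $k$ on the right involves only parts of $v$ of degree below $k$.
Hence the formal solution is unique.
Replacing $Y(z)$ by $Y(\eta z)/\eta$, and likewise $Z$ and $v$, preserves the equation.
We may thus assume $\|Y\|,\|Z\|\le\varepsilon$ with $\varepsilon$ arbitrarily small.
By Lemma~\ref{lem:operator}, the right side is then a contraction of the ball $\|Dv\|\le3C\varepsilon$ into itself.
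The solution therefore converges.
The chain rule gives $\nabla(F\circ\Psi^{-1})\circ\Psi=D\Psi^{-\top}\nabla F=D\Psi\,X$.

For the last assertion, translate both base points to zero.
The hypotheses give $D\Phi^\top D\Phi\,\nabla L=\nabla L$.
With $Q=D\Phi(0)$, the linear terms say $Q^\top QH=H$, so $Q$ is orthogonal.
Both $Q^\top\Phi$ and the identity solve \eqref{eq:flat} for $F=L$ and $X=\nabla L$.
They coincide by uniqueness.
\end{proof}

The number $\mu_\nu$ has a direct meaning for a nonresonant Hessian.
Adding $\gamma\theta^\nu$ to the loss changes its $z^\nu$ coefficient in linearizing coordinates by $\mu_\nu\gamma$.
The term $1$ is the direct change in the loss, and the sum comes from the deflection of the trajectory.
Lemma~\ref{lem:operator} says that these two effects never cancel.

\section{One curve determines an analytic landscape}
\label{sec:landscape}

\begin{theorem}[The curve identifies the landscape exactly when the trajectory does]
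\label{thm:landscape}
For a regular run $(L,\theta)$ in dimension $p$, the following are equivalent.
\begin{enumerate}
\item The run is exploring.
\item Every run $(\wt L,\theta)$ with the same trajectory and the same curve has $\wt L=L$ near $\theta_*$.
\item Every run in a dimension $q\le p$ whose curve equals $\ell$ for large $t$ has $q=p$ and is congruent to $(L,\theta)$.
\end{enumerate}
The competing run in the third condition is not assumed to be regular or exploring.
\end{theorem}
\begin{proof}
The first condition implies the second, since $\wt L-L$ vanishes on the trajectory.
Suppose the first fails, and let $g\ne0$ vanish on the tail of the trajectory.
Then $(L+g^2,\theta)$ is a run with the same curve.
A congruence with $(L,\theta)$ would fix $\theta_*$ and preserve the integral of the loss over small balls centered there.
This is impossible, so the second and third conditions both fail.
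It remains to derive the third condition from the first.

\emph{Normal form.}
Let $\lambda_i>0$ be the eigenvalues of $H$, and work in an orthonormal eigenbasis.
The Poincar\'e--Dulac theorem for a sink \citep{arnold1988} gives analytic coordinates $z=\theta-\theta_*+O(|\theta-\theta_*|^2)$ in which
\[
 \dot z_j=-\lambda_jz_j+\sum_{|m|\ge2,\ m\cdot\lambda=\lambda_j}\kappa_{j,m}z^m.
\]
Solving in order of increasing eigenvalue gives $z_j(t)=P_j(t)e^{-\lambda_jt}$ with polynomials $P_j$.
Assign weight $\nu\cdot\lambda$ to $z^\nu$.
If $f_\sigma$ is the part of weight $\sigma$ of an analytic germ $f$, Taylor's theorem gives the asymptotic expansion
\begin{equation}
 f(z(t))\sim\sum_\sigma f_\sigma(z(t)).
 \label{eq:expansion}
\end{equation}
Each $f_\sigma$ is a polynomial, and each term is a polynomial in $t$ times $e^{-\sigma t}$.
The rates are locally finite.
Comparing two such expansions at the least rate where they differ shows that the function determines its terms.
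In particular, the run is exploring if and only if $z_1(t),\ldots,z_p(t)$ are algebraically independent over $\R$.

\emph{The two exploring types.}
These functions lie in $\R[t,e^{-\lambda_1t},\ldots,e^{-\lambda_pt}]$, whose transcendence degree is one plus the rational rank of the eigenvalues.
For an exploring run, that rank is thus $p$ or $p-1$.
In rank $p$ there is no resonance, and
\begin{equation}
 z_i(t)=\xi_ie^{-\lambda_it},\qquad \xi_i\ne0.
 \label{eq:pure}
\end{equation}
We then call every index \emph{basic}.

In rank $p-1$, some $P_j$ must be nonconstant, so there is a resonance $\lambda_j=m\cdot\lambda$, with $m_j=0$.
Every integer relation is an integer multiple of $e_j-m$.
A resonance vector has negative coordinate sum and a single positive coordinate, equal to one.
Hence this resonance is the only one.
We call the indices $i\ne j$ basic.
Their eigenvalues are rationally independent and they satisfy \eqref{eq:pure}, while
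\begin{equation}
 z_j(t)=(\xi_j+\zeta t)e^{-\lambda_jt},\qquad\zeta\ne0.
 \label{eq:resonant}
\end{equation}

\emph{Reading the spectrum.}
Let $F(z)=L(\theta_*)+\frac12\sum_i\lambda_iz_i^2+O(|z|^3)$ be the loss in these coordinates.
Let $\Sigma$ be the set of positive rates present in $\ell$.
Every weight is a nonnegative integer combination of the basic eigenvalues.
For basic $i$, it follows that $F_{\lambda_i}=0$ and $F_{2\lambda_i}=\frac12\lambda_iz_i^2$.
Regard $\R$ as a vector space over $\Q$.
The rational cone generated by $\Sigma$ is then the simplicial cone generated by the basic eigenvalues.
The least elements of $\Sigma$ on its extreme rays are the numbers $2\lambda_i$ with $i$ basic.

In the resonant type, a power $t^2$ can arise only from monomials divisible by $z_j^2$.
The least rate carrying $t^2$ is therefore $2\lambda_j$, where its coefficient is $\frac12\lambda_j\zeta^2$.
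Thus the curve determines the type and all eigenvalues.
In both types, the $p$ terms of $\ell$ with rates $2\lambda_1,\ldots,2\lambda_p$ are algebraically independent.

\emph{The competitor.}
Let $(\wt L,\wt\theta)$ have the same curve in dimension $q\le p$.
By \eqref{eq:speed}, it converges exponentially to a critical point.
Its tail lies on the strong stable manifold of that point.
This manifold is analytic, and its dimension $q'$ is the number of positive Hessian eigenvalues \citep[see, e.g.,][]{cabre2003}.
The normal form and \eqref{eq:expansion} apply to the flow on it.
Hence every term of $\ell$ is a polynomial in $q'$ functions $\wt z_i(t)$.
Since $p$ of these terms are algebraically independent, $q'=q=p$ and the $\wt z_i(t)$ are algebraically independent.
The competitor is therefore regular and exploring, with the same type and spectrum.

After reordering, \eqref{eq:pure} and \eqref{eq:resonant} give $\wt z_i(t)=\gamma_iz_i(t)$ for basic $i$.
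In the resonant type they also give $\wt z_j(t)=\gamma_jz_j(t)+\gamma'z(t)^m$.
All of $\gamma_1,\ldots,\gamma_p$ are nonzero.
These formulas define an analytic diffeomorphism germ $\Phi$ with $\Phi(\theta(t))=\wt\theta(t)$.
The germs $\wt L\circ\Phi-L$ and $D\Phi\,\nabla L-(\nabla\wt L)\circ\Phi$ vanish on the tail, and hence identically.
Theorem~\ref{thm:flat} makes $\Phi$ a rigid motion.
\end{proof}

\begin{corollary}[Global and generic identification]
\label{cor:generic}
Let $L$ be analytic on $\R^p$, with a regular exploring run defined for $t\ge0$.
Let $\wt L$ be analytic on $\R^q$, $q\le p$.
If a gradient trajectory of $\wt L$ has loss $\ell(t)$ on a nonempty open interval of positive times, then $q=p$ and $\wt L\circ\mathcal R=L$ on all of $\R^p$ for a rigid motion $\mathcal R$.

Moreover, fix any analytic $L_0$ on $\R^p$.
For almost every pair of a vector $b$ and a diagonal matrix $\Delta$, the loss
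\[
 L(\theta)=L_0(\theta)+b\cdot\theta+\tfrac12\theta^\top\Delta\theta
\]
gives a regular exploring run from almost every initial point whose forward trajectory is bounded.
\end{corollary}
\begin{proof}
Both curves are analytic in time, so they agree for as long as the competitor exists.
By \eqref{eq:speed} its forward length is finite.
It therefore exists for all later times and converges.
Apply Theorem~\ref{thm:landscape} and the identity theorem.

For $k\in\Z^p\setminus\{0\}$, the product $\prod_\pi\sum_ik_i\lambda_{\pi(i)}(B)$ over all permutations is a homogeneous polynomial in the symmetric matrix $B$.
At $B=\nabla^2L_0(\theta)+\Delta$, its leading part in $\Delta$ is $\prod_\pi\sum_ik_i\Delta_{\pi(i)\pi(i)}\ne0$.
Hence the pairs $(\theta,\Delta)$ with rationally dependent eigenvalues form a null set.
Its image under the smooth map $(\theta,\Delta)\mapsto(-\nabla L_0(\theta)-\Delta\theta,\Delta)$ is also null.
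For $(b,\Delta)$ outside that image, every critical point has rationally independent eigenvalues, and so is nondegenerate.
Each bounded trajectory converges to one of these countably many points.
The trajectories that end at a nonminimum, or have some $\xi_i=0$ in \eqref{eq:pure}, start in a countable union of submanifolds of positive codimension.
All others are regular and exploring.
\end{proof}

\begin{corollary}[Which curves occur]
\label{cor:range}
Let $\lambda_1,\ldots,\lambda_p>0$ be rationally independent.
The late-time curves of regular exploring runs with this spectrum are exactly the functions
\[
 F(e^{-\lambda_1t},\ldots,e^{-\lambda_pt}),\qquad
 F(z)=F(0)+\sum_i\gamma_iz_i^2+O(|z|^3),
\]
where $F$ is analytic and all $\gamma_i>0$.
Each is the curve of exactly one congruence class of runs in dimension $p$.
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:pure}.
Conversely, rescale the variables so that $\gamma_i=\lambda_i/2$, and apply Theorem~\ref{thm:flat} with $X=Hz$.
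The resulting run is regular and exploring.
Theorem~\ref{thm:landscape} gives uniqueness.
\end{proof}

\paragraph{The overparameterized boundary.}
Suppose a nonconstant run converges exponentially to a point where the Hessian has only $q'<p$ positive eigenvalues.
Apply Theorem~\ref{thm:flat} to the flow and the loss in graph coordinates on the strong stable manifold.
It produces a regular run in dimension $q'$ with the same curve.
Such a run therefore cannot be identified among all analytic landscapes.
Any recovery theorem in this regime must use the structure of the model, as we do next.

\section{A finite loss log determines the training set}
\label{sec:network}

\begin{theorem}[A sharp observation threshold for deep networks]
\label{thm:network}
Fix any depth, widths, input dimension, sample size and step size $h>0$.
Let $r$ be the rank defined in Section~\ref{sec:model}, given by \eqref{eq:rank} when $n>d$.
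\begin{enumerate}
\item For Lebesgue almost every $u\in\R^N$, the following holds for \emph{every} $\wt u\in\R^N$.
If $\ell_k(\wt u)=\ell_k(u)$ for $0\le k\le r+3$, there are a permutation $\pi$, a matrix $Q\in O(d)$, a sign $\epsilon$ and a number $\tau$ such that
\[
 \wt x_{\pi(i)}=Qx_i,\qquad \wt y_{\pi(i)}=\epsilon y_i+\tau\qquad(1\le i\le n).
\]
Moreover $f_{\wt\theta(k)}(Qx)=\epsilon f_{\theta(k)}(x)+\tau$ for all $k\ge r+2$ and all $x$ in the affine hull of the inputs.
\item Let $g$ be a nonconstant analytic function of the training set.
For almost every $u$, there are points arbitrarily close to $u$ with the same $\ell_0,\ldots,\ell_{r-2}$ and a different value of $g$.
\end{enumerate}
\end{theorem}

None of the four ambiguities can be removed.
Reordering the samples leaves the loss unchanged, the matrix $Q$ is absorbed by $W^1$, and $(\epsilon,\tau)$ is absorbed by the output layer.
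For $n>d$ the affine hull is generically all of $\R^d$.

The proof constructs derivations of a function field that fix $u$, yet act as though one hidden preactivation had been shifted.
They can be applied to both sides of an identity between two logs.
This turns equality of passive observations into equality of responses to interventions, and those responses expose the individual samples.

\subsection{Derivations and independent activations}

Let $U$ be a nonempty connected open subset of a Euclidean space, and let $\M$ be the fraction field of its real analytic functions.
A \emph{derivation} is any $\R$-linear map $\partial:\M\to\M$ obeying the product rule.
It need not obey the chain rule for the exponential.
For analytic $v$, define its \emph{defect} by
\[
 \psi(v)=e^{-v}\partial e^v-\partial v.
\]
The defect is $\Q$-linear and vanishes on constants.
Ordinary vector fields with coefficients in $\M$ have zero defect.
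Since $\tanh v$ is a rational function of $e^v$,
\begin{equation}
 \partial\tanh v=(1-\tanh^2v)\bigl(\partial v+\psi(v)\bigr).
 \label{eq:tanh}
\end{equation}
For an analytic family of snapshots, put $\psi_i^l=\psi(z_i^l)$ for $l\le J$, and $\psi_i^{J+1}=0$.
Backpropagation with \eqref{eq:tanh} gives
\begin{equation}
 \partial E=\sum_{l=1}^{J+1}\sum_i\langle\delta_i^l,\partial c_i^l+\psi_i^l\rangle
 +\sum_{l=2}^{J+1}\sum_i\langle\delta_i^l,(\partial W^l)a_i^{l-1}\rangle.
 \label{eq:chain}
\end{equation}
We use Ax's theorem in the following form.
Appendix~\ref{app:tools} recalls the argument.

\begin{lemma}[Prescribed defects; Ax]
\label{lem:ax}
Let $v_1,\ldots,v_m$ be analytic on $U$ and linearly independent over $\Q$ modulo constants.
For any $q_1,\ldots,q_m\in\Q$, some derivation kills the coordinate functions and has $\psi(v_i)=q_i$ for all $i$.
\end{lemma}

\begin{lemma}[Independence of the backpropagated signals]
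\label{lem:signals}
Let a field $\mathbb F\supseteq\R$ contain the entries of $W$ and $c^{J+1}$, and let all entries of $W$ be nonzero.
Regard the activations in \eqref{eq:backprop} as indeterminates over $\mathbb F$.
Then the polynomials
\[
 1,\qquad \delta_{ij}^l\quad(1\le l\le J+1),\qquad \delta_{ij}^la_{ij'}^{l-1}\quad(2\le l\le J+1)
\]
are linearly independent over $\mathbb F$.
\end{lemma}
\begin{proof}
A relation has the form $q_0+\sum_iR_iq_i=0$, where $q_0\in\mathbb F$ and $q_i$ involves only the variables of sample $i$.
Each $R_iq_i$ must be constant.
Since $R_i$ is nonconstant, every $q_i$ vanishes, and so does $q_0$.

Now fix a sample, drop its index, and put $\gamma_j^l=\delta_j^l/R$.
We show by downward induction on $l$ that the $\gamma_j^{l'}$ with $l'\ge l$, together with the $\gamma_j^{l'}a_{j'}^{l'-1}$ with $l'>l$, are independent.
For $l=J+1$ the family is $\{1\}$.
Passing from $l+1$ to $l$ adds
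\[
 \gamma_{j'}^{l+1}a_j^l\qquad\text{and}\qquad
 \gamma_j^l=\bigl(1-(a_j^l)^2\bigr)\sum_{j'}W_{j'j}^{l+1}\gamma_{j'}^{l+1}.
\]
The last sum is nonzero by induction, and the old members do not involve $a^l$.
In a relation, the coefficient of $(a_j^l)^2$ eliminates $\gamma_j^l$.
The coefficient of $a_j^l$ then eliminates the other new members.
\end{proof}

Let $T:\R^N\to\R^N$ keep the data and perform one descent step.
At a point where all weight matrices, all labels and the output bias vanish, the residuals vanish and the Hessian has rank one.
There
\[
 \det DT=1-hn\bigl(1+|\tanh b^J|^2\bigr),
\]
which is not identically zero.
Thus $T$ is a local diffeomorphism on a dense open set.
Composition with $T$ therefore preserves linear independence of analytic functions and the generic rank of analytic maps.
In particular, at every step $k$ the entries of $W(k)$ are linearly independent functions of $u$.
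The same holds for the entries of $c^1(k)$, and for those of $c^{J+1}(k)$.

Take $U\subseteq\R^N$, and let $\mathbb F_k\subset\M$ be generated over $\R$ by $u$ and the activations of all steps before $k$.
It contains $\theta(k)$ and $\ell_0,\ldots,\ell_{k-1}$.

\begin{lemma}[Every step creates independent activations]
\label{lem:free}
The preactivations of all steps are linearly independent over $\Q$ modulo constants.
The $S$ activations of step $k$ are algebraically independent over $\mathbb F_k$.
\end{lemma}
\begin{proof}
Order the preactivations by step and then by layer.
Each is a polynomial in $u$ and the activations of earlier blocks.
Suppose the first assertion holds for an initial segment of blocks.
For each node in it, Lemma~\ref{lem:ax} gives a derivation killing $u$, with defect one at that node and zero at the others.
By \eqref{eq:tanh}, applying these derivations to the activations gives a triangular matrix with nonzero diagonal entries $1-a_\alpha^2$.
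The Jacobian criterion makes those activations algebraically independent over $\R(u)$.
It therefore suffices to extend the first assertion by one block.

Suppose that $\sum_{i,j}q_{ij}z_{ij}^l(k)$, with $q_{ij}\in\Q$, is a constant plus a rational combination of earlier preactivations.
If $l\ge2$, no earlier preactivation involves $a^{l-1}(k)$.
The coefficient of $a_{i1}^{l-1}(k)$ gives $\sum_jq_{ij}W_{j1}^l(k)=0$, so $q=0$.
If $l=1$ and $k=0$, then $q=0$ follows from $z_i^1=W^1x_i+b^1$.

If $l=1$ and $k\ge1$, equation \eqref{eq:update} shows that
\[
 \sum_{i',j}\Bigl(\sum_iq_{ij}G_{ii'}\Bigr)\delta_{i'j}^1(k-1)
\]
is an affine combination of earlier preactivations.
As a polynomial over $\mathbb F_{k-1}$, it therefore does not involve $a^J(k-1)$.
It vanishes when all those variables equal one, so it is zero.
Lemma~\ref{lem:signals} gives $\sum_iq_{ij}(1+x_i\cdot x_{i'})=0$ identically, and again $q=0$.
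\end{proof}

\subsection{From a passive log to hidden interventions}

Let $\rho$ be the largest integer such that the ordinary differentials $d\ell_0,\ldots,d\ell_{\rho-1}$ are independent over $\M$.
Since $\ell_{k+j}=\ell_k\circ T^j$, any $\rho$ consecutive differentials are independent and any $\rho+1$ consecutive ones are dependent.
Hence
\begin{equation}
 d\ell_j\in\operatorname{span}_{\M}\{d\ell_0,\ldots,d\ell_{\rho-1}\}\qquad\text{for all }j.
 \label{eq:span}
\end{equation}

\begin{lemma}[Derivations that fix the log]
\label{lem:fix}
Let $k\ge\rho+2$.
Suppose a derivation $\partial$ kills $\ell_0,\ldots,\ell_{k-1}$, and its defect on every preactivation of a step before $k$ lies in $\Q$.
Then
\begin{equation}
 \partial G=0,\qquad\partial W(k)=0,\qquad\partial c_i^l(k)=-\psi_i^l(k-1)\quad(1\le l\le J+1).
 \label{eq:fix}
\end{equation}
Moreover $\rho=r$.
\end{lemma}
\begin{proof}
For $\eta\in\M^N$, put
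\[
 \partial^\eta=\partial+\sum_{m=1}^N(\eta_m-\partial u_m)\frac{\partial}{\partial u_m}.
\]
This derivation has the same defect as $\partial$, and $\partial^\eta u=\eta$.
By \eqref{eq:tanh} and induction, $\partial^0$ and the partial derivatives preserve each $\mathbb F_j$ with $j\le k$.
Thus the equations $\partial^\eta\ell_j=0$, $j<\rho$, form an affine system for $\eta$ with coefficients in $\mathbb F_\rho$.
It has the solution $\eta=\partial u$.
By linear algebra, this solution is an affine combination over $\M$ of solutions in $\mathbb F_\rho^N$.
For every solution, $\partial^\eta-\partial$ is an ordinary vector field killing $\ell_0,\ldots,\ell_{\rho-1}$.
By \eqref{eq:span}, $\partial^\eta$ again satisfies the hypotheses.
The conclusions \eqref{eq:fix} are affine equations in $\eta$.
We may therefore assume $\partial u\in\mathbb F_\rho^N$.

For $j=k-2$ and $j=k-1$, the derivation now preserves $\mathbb F_j$.
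The coefficients in the expansion \eqref{eq:chain} of $\partial\ell_j=0$ lie in that field.
Lemmas~\ref{lem:signals} and~\ref{lem:free} give
\[
 \partial W(j)=0,\qquad\partial c_i^l(j)=-\psi_i^l(j).
\]
By \eqref{eq:tanh} and induction over layers, $\partial a(j)=0$.
Hence also $\partial\delta(j)=0$.
Apply $\partial$ to the first-layer update from step $k-2$ to step $k-1$.
It shows that $\sum_{i'}(\partial G_{ii'})\delta_{i'}^1(k-2)$ is constant.
Since $\partial G$ has entries in $\mathbb F_{k-2}$, the same two lemmas give $\partial G=0$.
Applying $\partial$ to the next update proves \eqref{eq:fix}.

Every loss is an analytic function of $(G,W(0),c(0))$, so $\rho\le r$.
Conversely, an ordinary vector field that kills $\ell_0,\ldots,\ell_{\rho-1}$ kills every loss.
By \eqref{eq:fix} it kills $(G,W(k),c(k))$.
That map has generic rank $r$, so $r\le\rho$.
\end{proof}

For $s\in\R^S$, write $c+s$ for the offsets obtained by adding $s_\alpha$ at each hidden node.
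Thus $E(W,c+s)$ is the loss after a separate intervention on every hidden unit for every sample.

\begin{lemma}[Equal logs give equal intervention responses]
\label{lem:intervention}
Let $\phi$ be an analytic diffeomorphism of $U$ onto an open subset of $\R^N$, and mark composition with $\phi$ by a tilde.
Suppose that $k\ge r+2$ and $\wt\ell_j=\ell_j$ on $U$ for $j\le k$.
Then there is a constant matrix $A\in\Q^{S\times S}$ with
\begin{equation}
 E\bigl(W(k),c(k)+s\bigr)=E\bigl(\wt W(k),\wt c(k)+As\bigr)\qquad(u\in U,\ s\in\R^S).
 \label{eq:intervention}
\end{equation}
The activations $a(k)$ are algebraically independent over $\mathbb F_k(\wt G)$.
\end{lemma}
\begin{proof}
Consider the rational span, modulo constants, of the preactivations of both systems through step $k$.
By Lemma~\ref{lem:free}, it has a basis containing all those of the first system.
For each hidden node $\alpha$, Lemma~\ref{lem:ax} gives a derivation $\partial_\alpha$ killing $u$, whose defect $\psi_\alpha$ is one on $z_\alpha(k)$ and zero on the other basis elements.
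Its defect is rational on the whole span.
By \eqref{eq:tanh} it kills $\mathbb F_k$, and hence $\wt\ell_j=\ell_j$ for $j<k$.

Apply Lemma~\ref{lem:fix} in the coordinates $\wt u$.
It shows that $\partial_\alpha$ kills $\wt G$, $\wt W(k)$ and $\wt c^{J+1}(k)$, and that
\[
 A_{\beta\alpha}=\partial_\alpha\wt c_\beta(k)+\psi_\alpha(\wt z_\beta(k))
\]
is a rational number for every hidden node $\beta$.
The matrix $(\partial_\alpha a_\beta(k))$ is triangular and invertible, which proves the independence assertion.

On the polynomial ring $\R[a,W,c^{J+1}]$, define a derivation $X_\alpha$ that kills $W$ and $c^{J+1}$ and satisfies
\[
 X_\alpha a_{ij}^l=\bigl(1-(a_{ij}^l)^2\bigr)
 \Bigl(\mathbf 1_{\alpha=(l,i,j)}+\sum_{j'}W_{jj'}^lX_\alpha a_{ij'}^{l-1}\Bigr),
\]
where the sum is absent for $l=1$.
Along the family $(W,c+s)$, it computes $\partial/\partial s_\alpha$.
By \eqref{eq:tanh}, $\partial_\alpha$ acts as $X_\alpha$ on polynomials evaluated at the first snapshot of step $k$.
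It acts as $\sum_\beta A_{\beta\alpha}X_\beta$ on polynomials evaluated at the second.
The loss is such a polynomial, and $A$ is constant.
Applying any finite sequence of the $\partial_\alpha$ to $\ell_k=\wt\ell_k$ therefore equates the corresponding $s$-derivatives of the two sides of \eqref{eq:intervention} at $s=0$.
Both sides are analytic in $s\in\R^S$, so they agree.
\end{proof}

\subsection{Recovering the samples}

A \emph{relabeling} permutes the samples, permutes the units within hidden layers, and changes the signs of hidden units.
A sign change negates the incoming weights, bias and outgoing weights of one unit.
Relabelings act on snapshots and on $\R^N$.
They form a finite group, commute with $T$ and preserve every loss.

\begin{lemma}[Interventions identify a snapshot]
\label{lem:snapshot}
Let $(W,c)$ and $(\wt W,\wt c)$ be real snapshots with nonzero weight entries, and let the entries of $W$ have distinct absolute values.
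Suppose that $E(W,c+s)=E(\wt W,\wt c+As)$ for a real matrix $A$ and all $s\in\R^S$.
After a relabeling of the second snapshot, there are signs $\epsilon_i$ with
\begin{equation}
 \wt W=W,\qquad\wt c_i^l=\epsilon_ic_i^l\qquad(1\le i\le n,\ 1\le l\le J+1).
 \label{eq:match}
\end{equation}
\end{lemma}
\begin{proof}
In this proof, $z,a,\delta$ are the functions of $s$ computed from $(W,c+s)$.
Their tilded versions are computed from $(\wt W,\wt c+As)$.
The map from $s$ to the vector $z$ of preactivations is a triangular analytic diffeomorphism of $\R^S$, and $z-s$ is bounded.
By Lemma~\ref{lem:signals}, the functions $\partial E/\partial s_\alpha=\delta_\alpha$ are linearly independent over $\R$.
Hence $A$ is invertible, and the $\wt\delta_\beta$ are linearly independent as well.

Suppose some $\wt z_\beta$ were outside the rational span of the $z_\alpha$ modulo constants.
Lemma~\ref{lem:ax}, now on $\R^S$, would give a derivation killing $s$, with defect zero on all $z_\alpha$, rational on all $\wt z_{\beta'}$, and one on $\wt z_\beta$.
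Formula~\eqref{eq:chain} would give $0=\sum_{\beta'}\psi(\wt z_{\beta'})\wt\delta_{\beta'}$, contradicting independence.
Thus $\wt z$ is an affine function of $z$.
Since $z-s$ and $\wt z-As$ are bounded,
\[
 \wt z=Az+v,\qquad v\in\R^S.
\]

Both $a$ and $\wt a$ now extend to meromorphic functions of $z\in\mathbb C^S$.
Let $\Pi=\sqrt{-1}\,\pi(\Z+\frac12)$ be the set of poles of $\tanh$.
Consider a polynomial identity $P(a)=\wt P(\wt a)$ in which, on both sides, the leading coefficient in each occurring variable is a nonzero constant.
The poles of the left side are exactly the hyperplanes $z_\alpha\in\Pi$ for the variables that occur.
The same holds on the right, because distinct rows of $A$ are not proportional.
Matching the families of parallel hyperplanes gives a bijection between the occurring variables, with $\wt z_\beta=A_{\beta\alpha}z_\alpha+v_\beta$.
This real affine map carries $\Pi$ onto itself.
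Therefore, with one common sign,
\begin{equation}
 \wt z_\beta=\pm z_\alpha,\qquad(As)_\beta=\pm s_\alpha.
 \label{eq:poles}
\end{equation}

Apply this first to $\sum_iR_i^2=\sum_i\wt R_i^2$.
It matches the activations of layer $J$ up to signs.
The product of two distinct variables occurs in this polynomial exactly when they belong to the same sample.
After permuting the samples, $R_i$ and $\wt R_i$ therefore involve the same variables, and $(R_i-\wt R_i)(R_i+\wt R_i)$ is constant.
At least one factor is nonconstant, so the other is zero.
Thus $\wt R_i=\epsilon_iR_i$.
This is the case $l=J+1$ of
\begin{equation}
 \wt W^l\wt a_i^{l-1}+\wt c_i^l=\epsilon_i\bigl(W^la_i^{l-1}+c_i^l\bigr)\qquad\text{for all }i.
 \label{eq:layer}
\end{equation}

Assume \eqref{eq:layer} for some $l\ge2$.
Applying \eqref{eq:poles} to its first row gives permutations $\pi_i$ and signs $\sigma_{ij}$ with
\[
 \wt z_{ij}^{l-1}=\sigma_{ij}z_{i\pi_i(j)}^{l-1},\qquad
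 \sigma_{ij}\wt W_{1j}^l=\epsilon_iW_{1\pi_i(j)}^l.
\]
The weights have distinct absolute values, so $\pi_i$ and $\epsilon_i\sigma_{ij}$ do not depend on $i$.
Relabel layer $l-1$, and the corresponding rows of $A$, so that $\wt z_i^{l-1}=\epsilon_iz_i^{l-1}$.
Comparing coefficients in \eqref{eq:layer} gives $\wt W^l=W^l$ and $\wt c_i^l=\epsilon_ic_i^l$.
Now subtract the second identity in \eqref{eq:poles} from the first.
This gives \eqref{eq:layer} for $l-1$ if $l>2$, and $\wt c_i^1=\epsilon_ic_i^1$ if $l=2$.
Downward induction completes the proof.
\end{proof}

The last lemma reduces an arbitrary competitor to the setting of Lemma~\ref{lem:intervention}.
It is proved in Appendix~\ref{app:tools}.

\begin{lemma}[Coincidences at a generic point persist]
\label{lem:fibers}
Let $\Lambda:\R^N\to\R^K$ be analytic and nonconstant.
For almost every $u$ and every $\wt u$ with $\Lambda(\wt u)=\Lambda(u)$, there is an analytic diffeomorphism $\phi$ between neighborhoods of $u$ and $\wt u$ with $\phi(u)=\wt u$ and $\Lambda\circ\phi=\Lambda$.
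\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Apply Lemma~\ref{lem:fibers} to $\Lambda=(\ell_0,\ldots,\ell_{r+3})$, and take the domain $U$ of $\phi$ connected.
Put $k=r+2$.
Lemma~\ref{lem:intervention} applies at steps $k$ and $k+1$.
At each of these steps, the weight entries of either system are linearly independent analytic functions.
Lemma~\ref{lem:snapshot} therefore applies at almost every point of $U$.
There are finitely many relabelings and sign vectors.
For each step, one choice works on a set of positive measure, and hence on all of $U$ by analyticity.

Compose $\phi$ with the relabeling for step $k$.
Then \eqref{eq:match} holds at that step, and $\wt\delta_i^l(k)=\epsilon_i\delta_i^l(k)$.
Fix $l\in\{1,J+1\}$ and an entry $(i,j)$.
The matching at step $k+1$ gives $\wt c_{ij}^l(k+1)=\sigma c_{i^*j^*}^l(k+1)$ on $U$, for some indices $i^*,j^*$ and a sign $\sigma$.
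By \eqref{eq:update}, with all quantities at step $k$,
\[
 \epsilon_ic_{ij}^l-h\sum_{i'}\wt G_{ii'}^l\epsilon_{i'}\delta_{i'j}^l
 =\sigma\Bigl(c_{i^*j^*}^l-h\sum_{i'}G_{i^*i'}^l\delta_{i'j^*}^l\Bigr).
\]
This is a linear relation among $1$ and the signals, with coefficients in $\mathbb F_k(\wt G)$.
Lemmas~\ref{lem:intervention} and~\ref{lem:signals} allow us to compare coefficients.
The coefficient of $1$ gives $\epsilon_ic_{ij}^l=\sigma c_{i^*j^*}^l$.
The offsets in this layer are linearly independent, so $(i^*,j^*)=(i,j)$ and $\sigma=\epsilon_i$.
The other coefficients give
\[
 \wt G_{ii'}^l=\epsilon_i\epsilon_{i'}G_{ii'}^l.
\]
For $l=J+1$, both matrices have all entries equal to one.
Hence the $\epsilon_i$ equal a single sign $\epsilon$.
For $l=1$, we obtain $\wt G=G$.

At each point of $U$, equality of Gram matrices supplies $Q\in O(d)$ with $\wt x_i=Qx_i$.
The output offsets give $\wt y_i=\epsilon y_i+\tau$, where $\tau=\wt b^{J+1}(k)-\epsilon b^{J+1}(k)$.
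Since $\wt G=G$, the update \eqref{eq:update} preserves the relations $\wt W=W$ and $\wt c=\epsilon c$ at all later steps.
The first-layer preactivation is affine in the input, so the identity for the predictors follows on the affine hull.
Undoing the relabeling introduces only $\pi$.
This proves the first assertion.

For the second, take $U=\R^N$.
Suppose that $dg=\sum_{j\le m}f_j\,d\ell_j$ with $f_j\in\M$, $f_m\ne0$ and $m\le r-2$.
Since $g\circ T=g$, pulling back gives $dg=\sum_{j\le m}(f_j\circ T)\,d\ell_{j+1}$.
These are different expansions in the independent forms $d\ell_0,\ldots,d\ell_{r-1}$, a contradiction.
Thus $(g,\ell_0,\ldots,\ell_{r-2})$ is a submersion almost everywhere, which proves the assertion.
\end{proof}

\paragraph{The linearized network as a control.}
Replace the network by its linearization at $\theta(0)$.
Let $\kappa_j$ be the eigenvalues of its empirical tangent kernel, and let $\xi_j$ be the coordinates of the initial residual in an orthonormal eigenbasis.
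Then
\[
 \ell_k=\frac12\sum_{j=1}^n\xi_j^2(1-h\kappa_j)^{2k}.
\]
The entire infinite log depends on $2n$ numbers.
For $n>d\ge2$, this is less than the dimension $n(d+1)-\binom d2-1$ of the training set modulo symmetry.
The additional information in Theorem~\ref{thm:network} therefore lies in the departure from kernel dynamics.
It is present at every finite width, however small that departure is.

\section{Discussion}
The identifiability found by \citet{yang2026} does not depend on an exactly solvable model.
At a nondegenerate minimum it follows from the Euclidean gradient structure alone, and nonresonant exploring runs correspond one to one with an explicit class of exponential series.
For overparameterized models that general argument fails, but the architecture restores uniqueness.
For tanh networks, exact identification of the data passes from no analytic statistic to the whole training set within five steps of gradient descent.

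Stability is the main open question.
The landscape proof reads high Taylor coefficients from rapidly decaying terms, and the network proof is algebraic.
Neither controls the effect of rounding, and \citet{yang2026} reports severe ill-conditioning already in dimension three.
Our results therefore do not give a practical attack on published curves.
They show that, in these models, any protection offered by releasing only the loss must come from limited precision, limited length or computational cost.
It also remains open to locate the exact threshold between $r$ and $r+4$, and to treat minibatch losses and piecewise linear activations.

\appendix
\section{Two standard tools in the required form}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:ax}]
We follow \citet{ax1971}.
Let $\mathrm d:\M\to\Omega_{\M/\R}$ be the K\"ahler differential, and put $\omega_i=e^{-v_i}\mathrm de^{v_i}-\mathrm dv_i$.
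Derivations correspond to $\M$-linear functionals on $\Omega_{\M/\R}$.
It suffices to show that the $\omega_i$ and the differentials $\mathrm du_j$ of the coordinates are linearly independent.
Each partial derivative $D_j=\partial/\partial u_j$ annihilates every $\omega_i$ and extracts the coefficient of $\mathrm du_j$.
A relation can therefore involve only the $\omega_i$.

Choose a relation $\sum_if_i\omega_i=0$ with the fewest nonzero terms, and with one coefficient equal to one.
The Lie derivative along $D_j$ sends $f\,\mathrm dg$ to $(D_jf)\,\mathrm dg+f\,\mathrm d(D_jg)$, and it kills each $\omega_i$.
It produces the shorter relation $\sum_i(D_jf_i)\omega_i=0$.
Hence all $f_i$ are real constants.
Write $f_i=\sum_\mu\gamma_\mu n_{\mu i}$, with integers $n_{\mu i}$, not all zero, and rationally independent reals $\gamma_\mu$.
With $g_\mu=\exp(\sum_in_{\mu i}v_i)$, the relation becomes
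\[
 \sum_\mu\gamma_\mu\frac{\mathrm dg_\mu}{g_\mu}=\mathrm d\Bigl(\sum_if_iv_i\Bigr).
\]
In a field extension of characteristic zero, a combination of logarithmic differentials with rationally independent coefficients in the base field is exact only if every $g_\mu$ is algebraic over the base field \citep[Proposition~4]{rosenlicht1976}.
Thus every $g_\mu$ is constant.
This contradicts the independence of the $v_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fibers}]
Let $m\ge1$ be the maximal rank of $D\Lambda$.
The set $V$ where it is attained is open and has null complement.
The image $\Lambda(\R^N\setminus V)$ has zero $m$-dimensional Hausdorff measure \citep[Theorem~3.4.3]{federer1969}.
Cover $V$ by countably many open sets $V_i$ on which $\Lambda$ is a submersion onto an embedded analytic $m$-manifold $Y_i$.

Suppose that $Y_i$ and $Y_j$ have different germs at a common point.
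Near that point, their intersection is a proper analytic subset of $Y_i$.
All such points therefore form a set of zero $m$-dimensional measure.
Preimages of null sets under submersions are null.
Hence almost every $u$ lies in $V$ and has $\Lambda(u)$ outside both exceptional sets.

For such a $u$, every $\wt u$ in the same fiber lies in $V$.
Near $u$ and near $\wt u$, the map $\Lambda$ is a submersion onto the same manifold germ $Y$.
In suitable analytic charts, both submersions are the projection $Y\times\R^{N-m}\to Y$, with $u$ and $\wt u$ at $(\Lambda(u),0)$.
The transition between these charts is $\phi$.
\end{proof}

\end{document}
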